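# Guiding Selfish Learners Toward Social Optimum on Every Network, in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ selfish agents who share the costs of the resources they use, such as pools of training data. At each step a random agent moves. She follows a proposed state with probability at least $\beta$, and otherwise plays a best response. For the network with a single data pool, Noarov and Rao showed that this protocol reaches social cost $\frac4\beta OPT$ within $O(n^3)$ steps.

We show that in every fair cost-sharing game it reaches cost $\frac{1+\varepsilon}{\beta}OPT$ within $O(\varepsilon^{-2}n\log n)$ steps, with high probability. Both the order $n\log n$ and the constant $1/\beta$ are optimal. The previous guarantee for general networks lost a logarithmic factor in cost. Our theorem extends to all costs with economies of scale. It also extends to weighted agents, with a necessary loss that is logarithmic in the ratio of the weights. Finally, we show that for fixed $\beta$, the worst-case cost at a step chosen in advance is $\Theta(\log\log n)\cdot OPT$.

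## 1. Introduction

Learners who pool their samples can all obtain better classifiers, yet it may be in nobody's interest to pool first. Game theory gives a language for this difficulty. Redko and Laclau (2019) describe collaborative learning as a fair cost-sharing game, and Donahue and Kleinberg (2020) ask which coalitions of learners are stable. Fair cost-sharing games can have equilibria that cost $n$ times the optimum (Anshelevich et al. (2004)), so best responses alone need not lead anywhere good.

A central authority can help by recommending a good state. In the Learn-then-Decide protocol of Balcan et al. (2013), players experiment with the recommendation for a while and then decide whether to keep it. Noarov and Rao (n.d.) apply this protocol to the Opt In Opt Out (OIOO) network, where each learner either trains alone or joins one common pool. Their main theorem finds a state of cost at most $\frac4\beta OPT$ within $O(n^3)$ steps. They obtain the constant factor from the special form of that network, and they leave open the cases of unequal sample sizes and of learning without a consistent hypothesis.

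### 1.1. Results

We show that a constant factor requires no assumption on the network. Suppose that the proposed state is optimal.

- In every fair cost-sharing game, from every initial state, the protocol reaches cost $\frac{1+\varepsilon}\beta OPT$ in $O(\varepsilon^{-2}n\log n)$ steps with high probability. Its expected time-averaged cost then obeys the same bound (Theorem 5). The number of steps depends neither on $\beta$ nor on the network.
- The theorem covers the costs that arise in agnostic learning. It also covers weights in $[1,R]$, at an extra factor $1+\ln(1+R)$ in cost. On OIOO, weights cause no loss in expected cost (Corollary 9).
- At a prescribed step of the exploration phase, the expected cost for unweighted players is at most $\frac{\ln\ln n+O(1)}{\beta}OPT$ (Theorem 8).
- Each of the quantities $n\log n$, $1/\beta$, $\log\log n$ and $\log R$ is necessary (Theorem 10).

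The expectations here exclude the unlikely event that some player does not move during the first $O(n\log n)$ steps. This is unavoidable, since the initial state may be arbitrarily expensive.

The strongest earlier result we know for general networks is that of Balcan et al. (2013). For constant $\beta$ and edge set $E$, their analysis finds a state of cost $O(\log(n|E|))\,OPT$ in polynomial time. They deduce a bound of $O(\log n\log(n|E|))\,OPT$ after the players have decided. We remove the factor $\log(n|E|)$ from both statements. Balcan et al. (2009) had obtained $O(\log n)\,OPT$ in a different model, where a random set of players obeys until the others reach equilibrium. Balcan et al. (2011) study both models in covering games.

We take the potential-drift approach from Balcan et al. (2013), and our bound on the expected cost of a proposed path generalizes one of Balcan et al. (2009). The new steps are a time-reversal argument that replaces the union bound over edges, a proof that the potential forgets the initial state in $O(n\log n)$ steps, and an accounting of cost by its age.

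## 2. Definitions and the Model

**Cost-Sharing Games** There are $n\ge2$ players and a finite directed network with edge set $E$. Player $i$ has weight $w_i\in[1,R]$ and chooses a path from her source to her sink. (Our upper bounds allow arbitrary subsets of $E$ as strategies.) In a state $P$, the *load* $x_e(P)$ is the total weight of the players on $e$.

Each edge has a total cost function $C_e$ with $C_e(0)=0$. We assume *economies of scale*: $C_e$ is nondecreasing, and $f_e(x)=C_e(x)/x$ is nonincreasing for $x>0$. Player $i$ pays $w_if_e(x_e(P))$ for each edge $e$ of her path. The social cost is therefore $SC(P)=\sum_eC_e(x_e(P))$, and $OPT$ is its minimum. The game is *fair* if each $C_e$ is a constant $c_e\ge0$ on positive loads, and *unweighted* if $R=1$.

If $R=1$, put $\langle u\rangle=\lceil u\rceil$ and $\Lambda=1$. If $R>1$, put $\langle u\rangle=\max(u,1)$ and $\Lambda=1+\ln(1+R)$. Define
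$$h(x)=\int_0^x\frac{du}{\langle u\rangle},\qquad \phi_e(x)=\int_0^xf_e(\langle u\rangle)\,du,\qquad \Phi(P)=\sum_e\phi_e(x_e(P)).$$
Every load $x$ has $h(x)\le1+\ln(nR)$. For $R=1$, $\Phi$ is the exact potential of Rosenthal (1973). For $R>1$, it is an approximate potential of the kind used by Chen and Roughgarden (2009) and Giannakopoulos and Poças (2020).

**Lemma 1** *If a player of weight $w$ joins $e$ and brings its load to $x$, then*
$$\frac wx\le h(x)-h(x-w)\le\Lambda\frac wx,\qquad wf_e(x)\le\phi_e(x)-\phi_e(x-w)\le\Lambda wf_e(x).$$
*For loads $x'\le x$, we also have $C_e(x)-C_e(x')\le\phi_e(x)-\phi_e(x')$ and $\phi_e(x)\le h(x)C_e(x)$.*

**Proof** For $0<u\le x$ we have $\langle u\rangle\le x$, so $f_e(x)\le f_e(\langle u\rangle)\le C_e(x)/\langle u\rangle$. Also $(x-x')f_e(x)\ge C_e(x)-C_e(x')$. All claims follow by integration once we prove the upper bound on $h(x)-h(x-w)$.

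That bound is an equality if $R=1$, so let $R>1$. If $x=w$, the difference is $1+\ln w\le\Lambda$. Otherwise $x\ge w+1$, and the difference is $-\ln(1-z)$ with $z=w/x\le w/(w+1)$. The function $-\ln(1-z)/z$ is increasing, so it is at most $(1+1/w)\ln(1+w)\le\Lambda$. ■

**Pooling of Data** In the OIOO game, each player chooses between a private edge and a common edge, and the proposed state puts everyone on the common edge. Noarov and Rao give these edges fixed costs $c_i$ and $c^*$, derived from Occam's Razor bounds and a shared privacy risk $\Pi$. Unequal sample sizes lead to weights. Without a consistent hypothesis, the excess-error bound for each of $x$ collaborators has the form $a/\sqrt x$. The common edge then has total cost $a\sqrt x+\Pi$, which has economies of scale.

**Concentration** We use the following standard martingale form of the Chernoff bound.

**Lemma 2** *Let $Z_1,\dots,Z_T\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $Z_t$ given the past. For $\theta\in(0,1]$ and $a>0$, each of the following fails with probability at most $e^{-a}$:*
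$$\sum Z_t\le(1+\theta)\sum\mu_t+\frac{2a}\theta,\qquad \sum\mu_t\le(1+\theta)\sum Z_t+\frac{2a}\theta.$$

**Proof** By convexity, $\exp(\lambda\sum Z_t-(e^\lambda-1)\sum\mu_t)$ has mean at most $1$ for every real $\lambda$. Apply Markov's inequality with $\lambda=\pm\theta$, and use $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$. ■

## 3. Game Dynamics

**Definition 3 (Learn-then-Decide, Balcan et al. (2013))** *A state $\mathcal B=(B_1,\dots,B_n)$ is proposed, and play starts in an arbitrary state $P_0$. At step $t$ of the exploration phase, an independent, uniformly random player $i_t$ moves, producing the state $P_t$. She takes $B_{i_t}$ with probability $p_t\ge\beta>0$, and otherwise plays a best response. After step $T^*$ the exploitation phase begins, in which each player commits, arbitrarily, to one of these two behaviors for all her remaining moves.*

The probabilities $p_t$ and the breaking of ties may depend on the mover and on the whole history. All steps below belong to the exploration phase unless we say otherwise. Fix $\delta\in(0,1)$ and write
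$$b=SC(\mathcal B)>0,\qquad Q=\frac{\Lambda b}\beta,\qquad L=\Big\lceil\ln\frac{8nR}\delta\Big\rceil .$$
Let $\mathcal E$ be the event that every player moves in the first $nL$ steps. It fails with probability at most $ne^{-L}\le\delta/8$. We write $E[X;\mathcal E]$ for $E[X\mathbf 1_{\mathcal E}]$.

**Remark 4** *We do not require $\mathcal B$ to be optimal, and so players who opt out are covered as well. Redefine the proposed path of such a player to be her fixed path, which she follows with probability $1$. In the fair OIOO game this gives $b\le c^*+\sum_{i\in O}c_i$, where $O$ is the set of permanent non-collaborators. Nothing else depends on the fraction of players who participate. The sum over $O$, which is absent from the statement of Noarov and Rao, is necessary, since it is paid in every state.*

**Theorem 5** *Consider any game with economies of scale, any proposed state and any initial state. Let $s\ge13nL$.*

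*(a) For every $T\ge1$,*
$$E\Big[\frac1T\sum_{t=s}^{s+T-1}SC(P_t);\ \mathcal E\Big]\le\Big(1+\frac{25nL}T\Big)Q.$$

*(b) Let $\varepsilon\in(0,1]$ and $T\ge4000\,nL/\varepsilon^2$. With probability at least $1-\delta$, some $t\in[s,s+T)$ has $SC(P_t)\le(1+\varepsilon)Q$.*

*In particular, if the game is unweighted and $\mathcal B$ is optimal, then with probability at least $1-\delta$ the cost falls to at most $\frac{1+\varepsilon}\beta OPT$ within $O(\varepsilon^{-2}n\log(n/\delta))$ steps.*

**Proof** We view each step as the removal of the mover from her path, followed by her insertion into the chosen path, even if the two paths agree. Let $\rho_t$ be her cost before step $t$. Let $\pi_t$ be her cost after it, which we call her *payment*. Writing $\mathcal F_t$ for the history, Lemma 1 and the uniform choice of the mover give
$$\Phi(P_t)-\Phi(P_{t-1})\le\Lambda\pi_t-\rho_t,\qquad E[\rho_t\mid\mathcal F_{t-1}]=\frac{SC(P_{t-1})}n.\tag{3.1}$$
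It thus suffices to control the payments and $\Phi(P_s)$.

We compare the payments with a process that ignores best responses. Draw independent uniform variables $U_t\in[0,1]$, let the mover follow the proposal when $U_t\le p_t$, and put $\xi_t=\mathbf 1[U_t\le\beta]$. Let $A_0$ be an auxiliary random set containing each player independently with probability $\beta$. Obtain $A_t$ from $A_{t-1}$ by including $i_t$ if $\xi_t=1$ and excluding her otherwise. Every $A_t$ has the same law as $A_0$.

Let $y_i(A)$ be the cost of player $i$ when only the players of $A\cup\{i\}$ are present, all on their proposed paths. It does not depend on whether $i\in A$. Since the $C_e$ are nondecreasing,
$$y_i(A)\le b,\qquad\sum_{i\in A}y_i(A)\le b.\tag{3.2}$$
Put $\hat\pi_t=y_{i_t}(A_{t-1})$. A mover never pays more than her proposed path would cost her. On $\mathcal E$, for $t>nL$, all players of $A_{t-1}$ are on their proposed paths. Since the $f_e$ are nonincreasing,
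$$\pi_t\le b\ \text{ always},\qquad\pi_t\le\hat\pi_t\ \text{ on $\mathcal E$ for }t>nL.\tag{3.3}$$

**Lemma 6** *We have $E\hat\pi_t\le b/(\beta n)$. For any $T$ consecutive steps and any $\theta\in(0,1]$, with probability at least $1-2e^{-L}$,*
$$\sum\hat\pi_t\le\frac b\beta\Big((1+\theta)^2\frac Tn+\frac{6L}\theta\Big).$$

*Proof.* By independence, $\beta E\,y_i(A_0)=E[\mathbf 1[i\in A_0]\,y_i(A_0)]$. Summing over $i$ and using (3.2) gives the first claim.

For the second, stationarity lets us take the steps to be $1,\dots,T$. Resampling one coordinate of a product measure is reversible. Hence $(A_0,i_1,A_1,\dots,i_T,A_T)$ has the same law as its reversal, and the two sums
$$\sum_t\xi_t\hat\pi_t=\sum_t\mathbf 1[i_t\in A_t]\,y_{i_t}(A_t)\qquad\text{and}\qquad\sum_t\mathbf 1[i_t\in A_{t-1}]\,y_{i_t}(A_{t-1})$$
have the same law. By (3.2), each term of the second sum lies in $[0,b]$ and has conditional mean at most $b/n$. Lemma 2 gives $\sum\xi_t\hat\pi_t\le b((1+\theta)T/n+2L/\theta)$, except with probability $e^{-L}$.

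Now reveal $i_t$ before $\xi_t$, so that $\xi_t\hat\pi_t$ has conditional mean $\beta\hat\pi_t$. Lemma 2 gives $\beta\sum\hat\pi_t\le(1+\theta)\sum\xi_t\hat\pi_t+2bL/\theta$, except with probability $e^{-L}$. Combining the two bounds proves the lemma. □

Next we show that recent payments account for nearly all of the potential. Let $\underline x_e(r,t)$ be the smallest load of $e$ from state $P_r$ to state $P_t$, including the moments between a removal and an insertion. Put
$$\Gamma(r,t)=\sum_eC_e(\underline x_e(r,t)),\qquad V=12nL.$$
In a fair game, $\Gamma(r,t)$ is the cost of the edges that stay in use throughout this period.

**Lemma 7** *For each $t\ge13nL$ there is a random variable $Y\ge0$ with $E[Y;\mathcal E]\le e^{-L}b$ such that*
$$L\,\Gamma(t-V,t)\le\Lambda\sum_{r=t-V+1}^t\pi_r+Y,\qquad\Phi(P_t)\le2\Lambda\sum_{r=t-V+1}^t\pi_r+Y.$$

*Proof.* Put $t_0=t-V\ge nL$. Fix an edge $e$, write $\underline x=\underline x_e(t_0,t)$, and let $\pi(e)$ be the part of the payments in steps $t_0+1,\dots,t$ that goes to $e$. Let $d_r$ and $d_r'$ be the mover's fractions of the load of $e$ before and after step $r$. Each is zero if she is not then on $e$. Lemma 1 and the bound $h\le L$ give
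$$\sum d_r\le L+\Lambda\sum d'_r.$$

Whenever $e$ is in use before step $r$, the conditional mean of $d_r$ is $1/n$. Call $e$ *exceptional* if $\underline x>0$ and $\sum d_r<2L$. When $\underline x>0$, the conditional means sum to $12L$. So Lemma 2, with $\theta=1$ and $a=4L$, shows that $e$ is exceptional with probability at most $e^{-4L}$ given $\mathcal F_{t_0}$.

If $e$ is not exceptional, then either $\underline x=0$ or $\Lambda\sum d_r'\ge L$. Since $\pi(e)\ge C_e(\underline x)\sum d'_r$, in both cases $LC_e(\underline x)\le\Lambda\pi(e)$. This proves the first inequality with
$$Y=L\sum_{e\text{ exceptional}}C_e(x_e(P_{t_0})).$$
Applying Lemma 1 from the moment at which the load is $\underline x$ gives
$$\phi_e(x_e(P_t))\le\phi_e(\underline x)+\Lambda\pi(e)\le LC_e(\underline x)+\Lambda\pi(e).$$
Summing over $e$ proves the second inequality.

It remains to bound $Y$. On $\mathcal E$, each player paid at most $b$ when she chose the path that she holds in $P_{t_0}$. She paid at least $f_e(nR)=C_e(nR)/(nR)$ for each of its edges. Hence $SC(P_{t_0})\le n^2Rb\le e^{2L}b$. As $\mathcal E\in\mathcal F_{t_0}$, we get $E[Y;\mathcal E]\le Le^{-4L}e^{2L}b\le e^{-L}b$. □

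We return to the theorem. Lemmas 6 and 7 and (3.3) give
$$E[\Phi(P_s);\mathcal E]\le24LQ+b\le25LQ.\tag{3.4}$$
Summing (3.1) over $t=s+1,\dots,s+T$ and using $\Phi\ge0$, we get
$$\sum\rho_t\le\Phi(P_s)+\Lambda\sum\pi_t.\tag{3.5}$$
Taking expectations on $\mathcal E\in\mathcal F_s$ proves (a).

For (b), apply Lemma 6 with $\theta=1$ to the $V$ steps ending at $s$, and apply Markov's inequality to $Y$. On $\mathcal E$, outside an event of probability $3e^{-L}$,
$$\Phi(P_s)\le108LQ+b\le109LQ.\tag{3.6}$$
The variable $\min(\rho_t,2Q)$ has conditional mean at least $\min(SC(P_{t-1}),2Q)/n$. Put $\theta=\varepsilon/8$, and apply Lemma 2 to these variables divided by $2Q$. Then use (3.5), (3.6) and Lemma 6. With probability at least $1-\delta/8-6e^{-L}\ge1-\delta$,
$$\frac1n\sum_{t=s}^{s+T-1}\min(SC(P_t),2Q)\le(1+\theta)\sum\rho_t+\frac{4LQ}\theta\le Q\Big((1+\theta)^3\frac Tn+\frac{234L}\theta\Big).$$
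Here $(1+\theta)^3\le1+\varepsilon/2$ and $234nL/(\theta T)<\varepsilon/2$. So some term of the sum on the left is less than $(1+\varepsilon)Q\le2Q$, and that term equals $SC(P_t)$. ■

Theorem 5 does not bound the cost at a step named in advance. For that we sort the cost by its age.

**Theorem 8 (Cost at a Prescribed Step)** *In the setting of Theorem 5, every $t\ge13nL$ satisfies*
$$E[SC(P_t);\mathcal E]\le(\ln L+17)\,Q.$$

**Proof** Put $g(u)=E[\Gamma(t-u,t);\mathcal E]$ for $0\le u\le V$. We must bound $g(0)$. Lemmas 6 and 7 give $g(V)\le13Q$.

Fix $1\le v\le V$ and put $s=t-v$. For $s\le r\le t$ define
$$X_r=\sum_e\big[\phi_e(x_e(P_r))-\phi_e(\underline x_e(s,r))\big].$$
Then $X_s=0$, and $X_t\ge SC(P_t)-\Gamma(s,t)$ by Lemma 1.

Suppose a player of weight $w$ is removed from an edge $e$ with load $x$ and running minimum $\underline x$. By Lemma 1, the term of $e$ falls by
$$\min\{\phi_e(x)-\phi_e(x-w),\ \phi_e(x)-\phi_e(\underline x)\}\ge\frac wx\big(C_e(x)-C_e(\underline x)\big).$$
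So the removal in step $r+1$ lowers $X$ by at least $(SC(P_r)-\Gamma(s,r))/n$ in conditional expectation. The insertion raises it by at most $\Lambda\pi_{r+1}$.

Moreover, $SC(P_r)-\Gamma(s,r)\ge\Gamma(r,t)-\Gamma(s,t)$. We check this edge by edge. If $\underline x_e(s,t)=\underline x_e(r,t)$, the term on the right is zero. Otherwise $\underline x_e(s,t)=\underline x_e(s,r)$, and we use $x_e(P_r)\ge\underline x_e(r,t)$.

Taking expectations on $\mathcal E$ and summing over the steps now gives
$$g(0)-g(v)+\frac1n\sum_{u=1}^v\big(g(u)-g(v)\big)\le\frac{Qv}n.$$
With $\Delta_k=g(k-1)-g(k)$, this says that $\sum_{k=1}^v(n+k-1)\Delta_k\le Qv$ for every $v\le V$. Summation by parts against the decreasing weights $1/(n+k-1)$ yields
$$g(0)-g(V)\le Q\sum_{k=1}^V\frac1{n+k-1}\le Q\Big(\frac12+\ln(13L)\Big).$$
Adding $g(V)\le13Q$ completes the proof. ■

**Corollary 9** *(a) Let the game be unweighted and let $T^*\ge13nL$. With probability at least $1-\delta$, all states of the exploitation phase cost at most $110Lb/\beta$. Also $E[\sup_{t\ge T^*}SC(P_t);\mathcal E]\le26Lb/\beta$.*

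*(b) Consider the OIOO network with arbitrary weights and economies of scale. For each exploration step $t\ge2nL$ there is an event $\mathcal E'$ of probability at least $1-\delta$ with $E[SC(P_t);\mathcal E']\le b/\beta$.*

**Proof** (a) We argue as Balcan et al. (2013) do. After $T^*$, the exact potential can rise only at the first move of a player committed to $\mathcal B$. Such a player $i$ pays at most $y_i(A)$, where $A$ is the set of players committed to $\mathcal B$ who have moved since $T^*$. These bounds telescope to at most $\Phi(\mathcal B)\le Lb$. Thus $SC(P_t)\le\Phi(P_t)\le\Phi(P_{T^*})+Lb$, and (3.6) and (3.4) apply.

(b) Let $\mathcal E'$ be the event that every player moves in both $(0,nL]$ and $(nL,t]$. The common edge costs at most $b$. On $\mathcal E'$, a player who is on her private edge last moved at a step $r>nL$ with $\xi_r=0$, and her cost is still $\pi_r\le\hat\pi_r$. The variable $\hat\pi_r$, the coin $\xi_r$, and the event that $i_r$ does not move in $(r,t]$ are independent. So the private edges contribute at most
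$$\sum_{r\le t}(1-\beta)\frac b{\beta n}\Big(1-\frac1n\Big)^{t-r}\le\frac b\beta-b.\qquad■$$

**Theorem 10 (Lower Bounds)** *Fix $\beta\in(0,1)$ and let every $p_t$ equal $\beta$. There is $c=c(\beta)>0$ such that each statement below holds with probability $1-o(1)$ as $n\to\infty$, for some fair network game with $\mathcal B$ optimal and some initial state. The games in (a)–(c) are unweighted, and their ties may be broken in any way.*

*(a) Given $\eta\in(0,1)$, the cost is $\Omega(n^\eta)\,OPT$ at all steps $t\le(1-\eta)n\ln n$.*

*(b) Given $\eta\in(0,1-\beta)$, the cost is at least $OPT/(\beta+\eta)$ during the first $e^{\Omega(n)}$ steps.*

*(c) Given a step $t\in[n\ln n,\,n^{1.1}]$, we have $SC(P_t)\ge c\ln\ln n\cdot OPT$.*

*(d) Given $R\ge16$, with ties broken uniformly at random, the cost is at least $c\ln R\cdot OPT$ at all steps in $[n\ln n,\,n^3]$. Here $n$ ranges over an infinite set.*

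**Proof** For (a) and (b), use OIOO with $c^*=1$, and start all players on their private edges. In both cases $OPT=1$.

For (a), let $c_i=1/2$. The number of players who have not moved by step $(1-\eta)n\ln n$ has mean $(1+o(1))n^\eta$. It is a sum of negatively correlated indicators, so Chebyshev's inequality applies.

For (b), let $c_i=1/((\beta+\eta)n)$. By the Chernoff bound, with high probability $|A_t|+1<(\beta+\eta)n$ for the first $e^{\Omega(n)}$ steps. By induction, during these steps only players of $A_t$ use the common edge, and it is never a best response. If it is empty, the cost is $1/(\beta+\eta)$. Otherwise the cost is at least $1+(1-\beta-\eta)/(\beta+\eta)$, which is the same number.

*A gadget for (c) and (d).* Put $\gamma=(1-\beta)/(2\beta)$, so that $1/\beta=1+2\gamma$. Take $m=n^{\Omega(1)}$ pairs, each made of a *controller* and a *worker*, all of equal weight. The proposal sends all controllers through one *hub* edge of cost $m$. It sends each worker through a private edge of cost $3\gamma/4$.

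Each pair also has its own *gates* $1,\dots,K$, which are edges of cost $\gamma$. They give both players $K$ further routes.

- The controller's route $q$ consists of an *approach* that costs her less than $\gamma/2$, then gate $q$, then a private edge of cost $1$.
- The worker's route $q$ consists of gate $q$ followed by a *tail*.

Approaches and tails are specified below. Every player has her own source and sink, and all connecting edges are free. Initially the workers are on their private edges and the controllers are on route $1$.

In every state, each worker uses her private edge or one of her gates. Also, either the hub is used or all controllers use their private edges. So these edges always cost at least $m(1+3\gamma/4)$ in total, which is their cost in $\mathcal B$.

With high probability, during the first $n^4$ steps at most $m/(1+3\gamma/2)-1$ controllers lie in $A_t$. We assume this from now on. By induction, only these controllers use the hub. Indeed, the hub then costs a mover at least $1+3\gamma/2$, so it is never a best response.

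Embed the process in continuous time by giving the players independent Poisson clocks of rate $1$. A *round* is a time interval of length $1$. A pair *succeeds* in a round if both of the following hold.

- The pair makes exactly three moves in the round, all in its middle third. First the worker follows the proposal, then the controller best-responds, then the worker best-responds.
- The worker does not move during the unit of time after the round.

Success depends only on the pair's clocks and coins. It is thus independent across pairs, and has some probability $\alpha=\alpha(\beta)>0$. Put $\kappa=\alpha\gamma/40$.

In a successful round, the controller finds the worker on no gate, so she takes a route $q$ with the cheapest approach. Gate $q$ then costs the worker $\gamma/2$, and every other gate costs her $\gamma$. We conclude:

$(*)$ If tail $q$ costs the worker less than $\gamma/4$, she takes route $q$ and holds it throughout the unit of time after the round.

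*Proof of (d).* Give controllers and workers weight $R$. Let $K=\lfloor\frac12\ln R\rfloor$, and make all approaches free. Each tail is a separate edge of cost $\kappa$. Add to each pair $\ell=\lceil e^K\rceil<R/2$ *light* players of weight $1$. A light player may use any tail of her pair, or a private edge of cost $2\kappa/R$. The private edge is her proposed and initial path. As $2\kappa\ell/R<\kappa$, the proposal is optimal, and $OPT=O(m)$.

When the worker is on a tail, that tail is the unique best response of her light players. It costs them at most $\kappa/R$, while any other tail costs at least $\kappa/\ell>2\kappa/R$.

Fix an integer time $u\ge K+1$, a pair, and one of the $K$ rounds $[z,z+1)$ with integer $z\in[u-K-1,u-2]$. We may draw the controller's first tie-breaking choice in each round in advance. The following three events are independent.

- The pair succeeds in this round. This has probability $\alpha$.
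- The route drawn for this round differs from those drawn for the other $K-1$ rounds. This has probability at least $1/e$.
- Some light player's last move before time $u+1$ is a best response made in $[z+1,z+2)$. Each light player does this with probability at least $(1-\beta)(1-e^{-1})e^{-K}$, so the event has probability $\Omega(1)$.

By $(*)$, each round in which all three events occur supplies a distinct tail that is in use throughout $[u,u+1)$. The number of such rounds lies in $[0,K]$, has mean $\Omega(K)$, and is independent across pairs. By Hoeffding's inequality, its sum over the pairs is $\Omega(mK)$, except with probability $e^{-\Omega(m)}$. Take a union bound over $u\le2n^2$. With high probability these intervals contain all the steps in question, which proves (d).

*Proof of (c).* We build $J=\Theta(\log\log n)$ subnetworks, which the workers fill one after another. The earlier ones receive larger loads, so that all are still in use at step $t$.

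Let $J$ be the largest integer for which $D=3^{2^J}$ and $m=10D^9$ satisfy $m\le\sqrt n$. Then $D=n^{\Omega(1)}$ and $2^J=\Theta(\log n)$. Put $\sigma=t/n$, and note that $2^{J+1}\le\ln n\le\sigma$. For $1\le j\le J$ and $0\le r<2^j$, let round $(j,r)$ start at time $\sigma-2^{j+1}+r$. These $K=2^{J+1}-2$ rounds are consecutive. Number them $q=1,\dots,K$ in order of time, and let $u_q$ be their starting times. Route $q$ belongs to round $q$.

*Step 1: the approaches.* Add a path of $K$ edges, each of cost $\zeta=\gamma/(5K)$. Add $N=n-2m$ *timers*, players whose proposed route is this whole path. Put $v=n^{0.8}$. The only alternative of timer $k\in[N]$ is a private edge of cost $K\zeta/\tau_k$, where
$$\tau_k=\beta N-v+(1-\beta)k\in(0,N).$$
These private edges cost more than $K\zeta$ in total. So $\mathcal B$ is optimal, and $OPT=O(m)$. Start $\lceil\beta N\rceil$ timers on the path.

Put $x(u)=\beta N+vu$. A controller's approach $q$ consists of the first $q$ edges of the path and a private edge of cost $\psi_q$, where $\psi_K=0$ and $\psi_q-\psi_{q+1}=\zeta/x(u_{q+1})$. It costs at most $2K\zeta<\gamma/2$.

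Let $X$ be the number of timers on the path. A mover faces a load in $[X,X+m+1]$ on each of its edges. So while $\beta N-v\le X\le N-v$, the number of timers whose best response is the path is $(X-\beta N+v)/(1-\beta)+O(m)$. The conditional expected change of $X$ in one step is then
$$\frac{\beta N+(X-\beta N+v)+O(m)-X}n=\frac{v+O(m)}n.$$
Stop the process if $X$ leaves this range. By Azuma's inequality, with high probability its martingale part stays within $n^{0.6}$ of zero for $2n^{1.1}$ steps. Also with high probability, the number of steps by time $u$ is $nu+O(n^{0.6})$ for all $u\le\sigma+1$. Since $m\sigma=o(v)$ and $v\sigma=o(N)$, the process is not stopped by then, and $X=x(u)+o(v)$ at all times $u\le\sigma+1$.

Approach $q+1$ is cheaper than approach $q$ if the load faced on path edge $q+1$ exceeds $x(u_{q+1})$, and dearer if that load is smaller. Hence, in the middle third of round $q$, approach $q$ is the unique cheapest one.

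*Step 2: the tails.* We use a layered graph with unique paths, an idea of Hesse (2003) and Coppersmith and Elkin (2006); see also Huang and Pettie (2018). Put $M=D^4$. A *grid* has a *junction* $(z,p)$ for each integer layer $z\in[-D^2,10D^2]$ and each $p\in\mathbb Z_M^2$. A junction is an edge of cost $\kappa/D$. Free links lead from $(z,p)$ to $(z+1,p+(a,a^2))$ for each *direction* $a\in\{0,\dots,D-1\}$. Take $J$ disjoint grids.

Index the $m$ workers by $(k,p)\in[10D]\times\mathbb Z_M^2$. In each grid, link junction $(kD,p)$ to the sink of worker $(k,p)$. Her tail $(j,r)$ is the run of $3^rD$ junctions in grid $j$ that ends there and has constant direction $a=k\bmod D$. Her gate for this round is linked to the first junction of the run.

The run is the only path between its ends. Indeed, let a path with the same ends use directions $a_1,\dots,a_H$, where $H=3^rD-1<D^2$. Then $\sum a_i\equiv Ha$ and $\sum a_i^2\equiv Ha^2$ modulo $M$. All four numbers lie in $[0,M)$, so the congruences are equalities, and $\sum(a_i-a)^2=0$. The grids lead only to workers' sinks, so no player has any route besides those described.

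Two workers' tails $(j,r)$ share at most one junction. If their directions $a,a'$ differ, a second meeting $H$ layers later would require $M$ to divide $H(a-a')$, although $0<H|a-a'|<M$. If their directions agree, the tails are parallel or lie in disjoint sets of layers.

*Step 3: the loads grow.* Call worker $(k,p)$ *$r$-central* if $2\cdot3^r\le k\le10D-2\cdot3^r$. A junction of grid $j$ in layer $z$ lies on exactly one tail $(j,r)$ for each $k\in[10D]$ with $z\le kD<z+3^rD$. It follows that, for $r\ge1$, each junction on tail $(j,r)$ of an $r$-central worker lies on the tails $(j,r-1)$ of $3^{r-1}$ workers, all of them $(r-1)$-central.

Fix $r\ge1$ and an $r$-central worker. For each junction $e$ of her tail $(j,r)$, let $W_e$ count the *other* workers whose tail $(j,r-1)$ contains $e$ and whose pair succeeds in round $(j,r-1)$. A worker's tail $(j,r-1)$ is part of her tail $(j,r)$. So by Step 2 the $W_e$ involve disjoint sets of pairs, and they are independent.

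Each $W_e$ is binomial with success probability $\alpha$ and at least $3^{r-1}-1$ trials, so $E[1/(1+W_e)]\le1/(\alpha3^{r-1})$. There are $3^rD$ junctions on the tail. Lemma 2 with $\theta=1$ and $a=D$ gives
$$\sum_e\frac1{1+W_e}\le\frac{6D}\alpha+2D\le\frac{8D}\alpha,\tag{3.7}$$
except with probability $e^{-D}$. So with high probability (3.7) holds for all these workers and rounds.

We claim that every $r$-central worker whose pair succeeds in round $(j,r)$ then takes route $(j,r)$. By Step 1 and $(*)$, it suffices to show that the tail costs her less than $\gamma/4$. For $r=0$ it costs at most $\kappa$. For $r\ge1$, induction shows that the workers counted by $W_e$ stay on $e$ throughout round $(j,r)$. By (3.7), the tail costs at most $8\kappa/\alpha=\gamma/5$. This proves the claim.

*Step 4: the loads last.* Fix $j$ and let $r=2^j-1$, so that round $(j,r)$ ends at time $\sigma-2^j$. Call a worker *lasting* if her pair succeeds in this round and she does not move again before time $\sigma+1$. Workers are lasting independently, with probability $\alpha e^{-2^j}$.

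The junctions of grid $j$ in layers $(3D^2,6D^2]$ have total cost $0.3\kappa m$. Each lies on the tails $(j,r)$ of $3^r$ workers, all $r$-central. So each is covered by the tail of a lasting worker with probability at least
$$1-\exp\big(-\alpha3^{2^j-1}e^{-2^j}\big)\ge1-e^{-\alpha/3}.$$
One worker changes the total cost of the covered junctions by at most $\kappa D$. By the bounded differences inequality, this cost is $\Omega(m)$, except with probability $e^{-\Omega(m/D^2)}$.

Take a union bound over $j$. By Step 3, the covered junctions are in use throughout $[\sigma-1,\sigma+1]$, so the social cost there is $\Omega(Jm)$. This interval contains step $t$ with high probability, which proves (c). ■

## 4. Discussion and Interpretation, Conclusions

Occasional obedience brings selfish learners within a constant factor of the optimum on every network. It does so in time comparable to the time needed for every learner to move once. For unweighted players and fixed $\beta$, three worst-case ratios appear. The ratio is $1/\beta$ on average during exploration, $\Theta(\log\log n)$ at a prescribed step of exploration, and $\Theta(\log n)$ after the players decide. The last lower bound is the price-of-stability example of Anshelevich et al. (2004), with all players committed to best responses.

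Noarov and Rao identified the lack of an exact potential as the obstacle to treating unequal sample sizes. The obstacle disappears when the removal and the insertion of a player are charged separately, as in (3.1). The error of the approximate potential then multiplies only the payments, and the proposal keeps those small.

Some questions remain. Parts (c) and (d) of Theorem 10 treat $\beta$ as a constant, so they do not settle the joint dependence on $\beta$, $n$ and $R$. Part (c) uses a slowly drifting population to keep time, and we prove it only up to step $n^{1.1}$. With fixed probabilities and a fixed tie-breaking rule, the cost at much later steps may be smaller. Finally, our bound for the exploitation phase needs an exact potential and does not cover weighted players.

## References

Elliot Anshelevich, Anirban Dasgupta, Jon Kleinberg, Éva Tardos, Tom Wexler, and Tim Roughgarden. The price of stability for network design with fair cost allocation. In *FOCS*, pages 295–304, 2004.

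Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Improved equilibria via public service advertising. In *SODA*, 2009.

Maria-Florina Balcan, Sara Krehbiel, Georgios Piliouras, and Jinwoo Shin. Near optimality in covering and packing games by exposing global information. arXiv:1109.3606, 2011.

Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 42(1):230–264, 2013.

Ho-Lin Chen and Tim Roughgarden. Network design with weighted players. *Theory of Computing Systems*, 45(2):302–324, 2009.

Don Coppersmith and Michael Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20(2):463–501, 2006.

Kate Donahue and Jon Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. arXiv:2010.00753, 2020.

Yiannis Giannakopoulos and Diogo Poças. A unifying approximate potential for weighted congestion games. arXiv:2005.10101, 2020.

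William Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

Shang-En Huang and Seth Pettie. Lower bounds on sparse spanners, emulators, and diameter-reducing shortcuts. arXiv:1802.06271, 2018.

Georgy Noarov and Rohan Rao. Guiding selfish learners toward social optimum. Project report, Princeton University, n.d.

Ievgen Redko and Charlotte Laclau. On fair cost sharing games in machine learning. In *AAAI*, 2019.

Robert W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.
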